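# An Elementary Proof that the Diagonal Perturbation Bounds for (0,1)-Quadratic Programming Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poljak, Rendl and Wolkowicz showed that the Lagrangian, trust region, concave box, eigenvalue and semidefinite bounds for maximizing a quadratic function over $\{-1,1\}^n$ are equal. Their proof invokes three strong duality theorems. We give a proof that uses none. One derivative, taken at a solution of the semidefinite relaxation, produces a perturbation that serves for every bound, and one inequality shows that no admissible perturbation does better. In the box bound, the admissible perturbations are those that make the objective concave. An example shows that this restriction, which the original summary table omits, cannot be dropped.

**Key words:** Quadratic boolean programming, semidefinite relaxation, Lagrangian dual, diagonal perturbations, trust region bound, eigenvalue bound.

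## 1. Introduction

### 1.1. The Problem and Its Bounds

Let $Q$ be a symmetric $n\times n$ matrix, let $c\in\mathbb R^n$, and put $q(x):=x^tQx-2c^tx$. We are concerned with

$$(P)\qquad \mu^*:=\max\ q(x),\quad x\in F\cap S,$$

where $F=\{-1,1\}^n$ and $S\subset\mathbb R^n$ meets $F$. An affine substitution turns (P) into a (0,1)-program.

Suppose that $S=\mathbb R^n$. To bound $\mu^*$, one can add multiples of $x_i^2-1$ to $q$, maximize over a set containing $F$, and choose the best multiples. One can also pass to a semidefinite program. The main theorem of Poljak, Rendl and Wolkowicz [10, Theorem 2] says that the resulting bounds all equal the Lagrangian dual bound. Our purpose is to prove this directly, from compactness and elementary linear algebra, for arbitrary $Q$ and $c$.

One point in the statement needs care. The box bound appears in [10] both with a concavity restriction, in (2.9), and without one, in (2.8) and Table I. We prove the theorem for the first form, which is the tractable one. For the second form it is false. Section 2.3 gives a counterexample and also corrects a side remark of [10] on normalizing the perturbations.

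### 1.2. Historical Background

Poljak and Wolkowicz [11] proved that the box, sphere and eigenvalue bounds agree. For the link between eigenvalue and semidefinite bounds see [9]. The unified proof in [10] rests on three results:

- strong duality for the nonconvex trust region subproblem, quoted from [12];
- strong duality for concave maximization over the box;
- strong duality for semidefinite programs under Slater's condition.

The later treatments known to us, such as [6, 8], also rely on duality theorems. The equality of the box and semidefinite bounds underlies the convex reformulation method of [1].

The two devices that we use have precedents. The multiplier formula of Lemma 1 is known from low-rank methods; see Burer and Monteiro [2] and Journée, Bach, Absil and Sepulchre [5, Section 3]. In [5] its feasibility comes from second order optimality conditions for a factorized program. We replace those conditions by a first derivative along an explicit curve. Shifting by an extreme eigenvalue and following an eigenvector to the sphere is a known trust region technique; see Fortin and Wolkowicz [3] and Ho-Nguyen and Kılınç-Karzan [4, Section 2.1].

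The simplification lies in comparing every bound directly with one semidefinite solution. The inner problems over the sphere and the box then need not be solved, characterized or dualized. It is enough to exhibit one good point in each, and the single inequality (2.4) does so in all cases.

### 1.3. Outline

Section 2.1 defines the bounds for $S=\mathbb R^n$. The whole proof is in Section 2.2, and Section 2.3 shows that its restrictions are needed. Section 3 is a short supplement on sets $S$ given by quadratic equations.

### 1.4. Preliminaries

We write $e$ for the all-ones vector and $\langle A,B\rangle=\operatorname{trace}AB$ for symmetric $A,B$. The operator $\operatorname{Diag}$ builds a diagonal matrix, $\operatorname{diag}$ extracts a diagonal, and $\succeq$ is the semidefinite order. Coordinates in $\mathbb R^{n+1}$ are numbered $0,\dots,n$.

We need two facts about matrices:

$$C\succeq0\ \Longrightarrow\ \langle H,C\rangle\le\lambda_{\max}(H)\operatorname{trace}C,\tag{1.1}$$

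$$\begin{bmatrix}1&m^t\\ m&X\end{bmatrix}\succeq0\ \Longrightarrow\ X\succeq mm^t.\tag{1.2}$$

For the first, write $C$ as a sum of matrices $zz^t$. For the second, evaluate the quadratic form at $(-m^tz,\,z)$.

## 2. The Case $S=\mathbb R^n$

### 2.1. Relaxations

For $u\in\mathbb R^n$, the function

$$q_u(x):=q(x)+\sum_i u_i(x_i^2-1)=x^t(Q+\operatorname{Diag}(u))x-2c^tx-u^te$$

is the Lagrangian of $\max\{q(x):x_i^2=1\ \forall i\}$. It agrees with $q$ on $F$. We call $u$ *concave* if $Q+\operatorname{Diag}(u)\preceq0$. Maximizing over the whole space, the sphere and the box gives

$$f_0(u):=\sup_x q_u(x),\qquad f_1(u):=\max_{\|x\|^2=n}q_u(x),\qquad f_2(u):=\max_{|x_i|\le1}q_u(x).$$

To homogenize, replace the data $(n,Q,c)$ by $(n+1,Q^c,0)$, where

$$Q^c:=\begin{bmatrix}0&-c^t\\-c&Q\end{bmatrix}.$$

The same definitions then give $q_v^c(y)=y^t(Q^c+\operatorname{Diag}(v))y-v^te$, functions $f_0^c,f_1^c,f_2^c$, and a notion of concave $v\in\mathbb R^{n+1}$. In particular,

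$$f_1^c(v)=(n+1)\lambda_{\max}(Q^c+\operatorname{Diag}(v))-v^te$$

is the eigenvalue bound. Substitution shows that

$$q_u(x)=q_v^c(1,x)\qquad\text{whenever } v=(v_0,u).\tag{2.1}$$

Finally, let $\mathcal E$ be the set of positive semidefinite matrices of order $n+1$ with unit diagonal. It is nonempty, convex and compact. Table I collects the bounds. By definition, $B_0$ is the Lagrangian dual bound.

**TABLE I.** The bounds on $\mu^*$

| Relaxation | Original form | Homogenized form |
|---|---|---|
| Lagrangian | $B_0=\inf_u f_0(u)$ | $B_0^c=\inf_v f_0^c(v)$ |
| Sphere | $B_1=\inf_u f_1(u)$ | $B_1^c=\inf_v f_1^c(v)$ |
| Box | $B_2=\inf_{u\text{ concave}} f_2(u)$ | $B_2^c=\inf_{v\text{ concave}} f_2^c(v)$ |
| Semidefinite | | $B_3=\max_{Y\in\mathcal E}\langle Q^c,Y\rangle$ |

### 2.2. Equality of the Bounds

Fix a matrix $Y\in\mathcal E$ that attains $B_3$, and define

$$v^*=(v_0^*,u^*):=-\operatorname{diag}(Q^cY).\tag{2.2}$$

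Note that $-e^tv^*=\operatorname{trace}Q^cY=B_3$.

**LEMMA 1.** $Q^c+\operatorname{Diag}(v^*)\preceq0$.

*Proof.* Let $z\in\mathbb R^{n+1}$. For small $s\ge0$ put

$$Y(s):=D_sYD_s+s\,zz^t,\qquad D_s:=\operatorname{Diag}\Big(\sqrt{1-sz_i^2}\Big).$$

This matrix is positive semidefinite with unit diagonal, so it lies in $\mathcal E$. Also $Y(0)=Y$ and $Y'(0)_{ij}=z_iz_j-\tfrac12(z_i^2+z_j^2)Y_{ij}$. Since $Y$ is optimal,

$$0\ \ge\ \langle Q^c,Y'(0)\rangle=z^tQ^cz-\sum_i z_i^2\,(Q^cY)_{ii}=z^t(Q^c+\operatorname{Diag}(v^*))z.\qquad\square$$

The next lemma holds in every dimension and for all data $Q,c$.

**LEMMA 2.** *Let $X\succeq mm^t$ and $\operatorname{diag}(X)=e$, and put $\gamma:=\langle Q,X\rangle-2c^tm$. Then*

$$f_1(u)\ge\gamma\ \text{ for every } u,\qquad f_2(u)\ge\gamma\ \text{ for every concave } u.\tag{2.3}$$

*Proof.* We have $m_i^2\le X_{ii}=1$, so $m$ lies in the box, and hence in the ball $\|x\|^2\le n$. Let $\lambda$ be the largest eigenvalue of $H:=Q+\operatorname{Diag}(u)$, and put $h(x):=q_u(x)+\lambda(n-\|x\|^2)$. From $\operatorname{diag}(X)=e$ and (1.1),

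$$\gamma=q_u(m)+\langle H,X-mm^t\rangle\ \le\ q_u(m)+\lambda(n-\|m\|^2)=h(m).\tag{2.4}$$

If $u$ is concave, then $\lambda\le0$, and so $\gamma\le q_u(m)\le f_2(u)$.

For arbitrary $u$, take the chord of the ball through $m$ in the direction of an eigenvector $w$ for $\lambda$. (The chord may be a single point.) Along it $h$ is affine, because $w^t(H-\lambda I)w=0$. So $h(m)\le h(x)$ at one of its ends $x$. This end lies on the sphere, whence $\gamma\le h(x)=q_u(x)\le f_1(u)$. $\square$

**THEOREM 3.** *For every symmetric $Q$ and every $c$, the bounds in Table I satisfy*

$$B_0=B_1=B_2=B_0^c=B_1^c=B_2^c=B_3.$$

*The six infima are attained at the concave vectors $u^*$ and $v^*$ of (2.2), so each may be restricted to concave perturbations. Alternatively, $B_1$ and $B_1^c$ may be restricted to perturbations whose entries sum to zero.*

*Proof.* By Lemma 1, $v^*$ is concave. So is $u^*$, since $Q+\operatorname{Diag}(u^*)$ is a principal submatrix of $Q^c+\operatorname{Diag}(v^*)$. Lemma 1 also gives $q^c_{v^*}(y)\le-e^tv^*=B_3$ for all $y$, and then (2.1) gives $q_{u^*}(x)\le B_3$ for all $x$. Thus $f_i(u^*)\le B_3$ and $f_i^c(v^*)\le B_3$ for $i=0,1,2$.

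Conversely, write $Y=\begin{bmatrix}1&m^t\\ m&X\end{bmatrix}$. By (1.2), Lemma 2 applies to $(X,m)$ with $\gamma=B_3$. For the homogenized data it applies to $(Y,0)$, again with $\gamma=B_3$. Since $f_0\ge f_1$ and $f_0^c\ge f_1^c$, all six infima are at least $B_3$.

The last assertion holds because adding a multiple of $e$ to the perturbation does not change $f_1$ or $f_1^c$. $\square$

### 2.3. Admissible Perturbations

The theorem does not extend to the other variants mentioned in [10].

**EXAMPLE 2.1.** Take $n=3$, $Q=-(I+ee^t)$ and $c=0$. On $F$ we have $q(x)=-3-(e^tx)^2$, so $\mu^*=-4$. For $Y\in\mathcal E$ with lower block $X$ we have $\langle Q^c,Y\rangle=-3-e^tXe\le-3$. Equality holds for $m=0$ and $X=\tfrac12(3I-ee^t)$. Hence $B_3=-3$.

**REMARK 4.** Concavity cannot be dropped from $B_2$ or $B_2^c$. We always have $f_2(u)\ge\mu^*$. If $Q+\operatorname{Diag}(u)\succeq0$, then $q_u$ is convex and attains its maximum over the box at a vertex, so $f_2(u)=\mu^*$. The infimum over all $u$ is therefore $\mu^*$, which differs from $B_3$ in Example 2.1. The same argument applies to $f_2^c$. We claim no novelty for this observation; to our recollection a similar one is made in [6].

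**REMARK 5.** The normalization $u^te=0$ cannot in general be imposed on $B_0$ or $B_2$. It forces $q_u(0)=0$, so these bounds become nonnegative, while $B_3=-3$ in Example 2.1. The same holds for $B_0^c$ and $B_2^c$. Nor can the normalization always be combined with concavity: if $\operatorname{trace}Q>0$, no perturbation satisfies both.

## 3. Equality Constraints

Theorem 3 carries over to constrained problems by the standard quadratic penalty argument; see, e.g., [7]. Let $S=\{x:g_1(x)=\dots=g_p(x)=0\}$, where $g_k(x)=y^tG_ky$ with $y=(1,x)$ and $G_k$ symmetric. This includes the squared constraint $\|Ax-b\|^2=0$ of [10, Section 3].

Put $G(Y):=(\langle G_k,Y\rangle)_{k=1}^p$. For $\alpha\in\mathbb R^p$, let $B(\alpha)$ be any one of the bounds in Table I for the objective $q+\sum_k\alpha_kg_k$. The constant term of this objective is simply added to the bound.

**COROLLARY 6.** *If $F\cap S\ne\emptyset$, then*

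$$\inf_\alpha B(\alpha)=\max\{\langle Q^c,Y\rangle:\ Y\in\mathcal E,\ G(Y)=0\}.$$

*Proof.* The feasible set on the right is compact, and it contains $yy^t$ for $y=(1,x)$ with $x\in F\cap S$. Call the maximum $\beta$. By Theorem 3 and $Y_{00}=1$,

$$B(\alpha)=\max_{Y\in\mathcal E}\ \big(\langle Q^c,Y\rangle+\alpha^tG(Y)\big)\ \ge\ \beta.\tag{3.1}$$

For $j=1,2,\dots$, let $Y_j$ maximize $\langle Q^c,Y\rangle-j\|G(Y)\|^2$ over $\mathcal E$. As $\mathcal E$ is convex, $Y_j$ also maximizes the linearization of this function at $Y_j$. So it attains the maximum in (3.1) for $\alpha^{(j)}:=-2jG(Y_j)$, and

$$\beta\le\inf_\alpha B(\alpha)\le B(\alpha^{(j)})=\langle Q^c,Y_j\rangle-2j\|G(Y_j)\|^2.$$

Since $\langle Q^c,\cdot\rangle$ is bounded on $\mathcal E$, this forces $G(Y_j)\to0$. Any limit point $\bar Y$ of $(Y_j)$ is therefore feasible, and $\inf_\alpha B(\alpha)\le\langle Q^c,\bar Y\rangle\le\beta$. $\square$

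## 4. Concluding Remarks

The proof of Theorem 3 consists of one derivative, the inequality (2.4), and the fact that an affine function on a segment is largest at an end. It uses no separation or minimax theorem, no constraint qualification, and no optimality conditions for the trust region subproblem. It is also explicit: any solution $Y$ of the semidefinite relaxation gives, through (2.2), optimal perturbations for all the other bounds in Table I.
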